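\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OA}{\widehat{\Omega}_{\mathrm{A}}}
\newcommand{\OD}{\widehat{\Omega}_{\mathrm{DKA}}}
\newcommand{\WD}{W_{\mathrm{DKA}}}

\begin{document}

\title{Fixed-$b$ Inference under Two-Way Clustering\\ without a Component Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-$b$ and bootstrap theory for two-way clustering assumes that each observation is a function of a unit effect, a time effect and an i.i.d.\ shock. We remove this assumption and find the exact cost of doing so. Units need only be independent given the common shocks, which is automatic when they are exchangeable. Apart from a Lyapunov condition, the one remaining requirement is that the usual fixed-$b$ test be valid for the aggregate time series. Deviations from the aggregate may be nonstationary, arbitrarily persistent, and related to the common shocks in any way. We replace the unit cluster variance in the estimator of Chen and Vogelsang (2024) by its maximum over a set of time weights, prove a finite sample coverage inequality, and derive the exact asymptotic size. The critical value is free of nuisance parameters, and no procedure that reduces to the usual test in component models can use a smaller one. With small bandwidths the 5\% value lies between 2.26 and 2.36, and a test of $q$ restrictions needs between $2q-1$ and $2q$ degrees of freedom. If units do not anticipate common shocks, an observable eigenvalue indicates when the usual fixed-$b$ critical value is approximately valid.
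\end{abstract}

\section{Introduction}

Researchers cluster standard errors by both unit and time because they do not want to model the dependence in their panels. The one-way procedures largely allow this. Clustering by unit (Arellano, 1987) permits any serial dependence when units are independent. The estimator of Driscoll and Kraay (1998) permits any cross-sectional dependence when the cross-section averages are weakly dependent over time, and Vogelsang (2012) gives its fixed-$b$ theory. The two-way estimators of Cameron, Gelbach and Miller (2011) and Chiang, Hansen and Sasaki (2024) are meant to offer both kinds of protection.

Most of the theory for two-way estimators is much more specific. It assumes the component structure
\begin{equation}
y_{it}=\theta+f(\alpha_i,\gamma_t,\varepsilon_{it}),\label{comp}
\end{equation}
with mutually independent components and i.i.d.\ $\varepsilon_{it}$. Under (\ref{comp}), Chen and Vogelsang (2024) derive fixed-$b$ limits and propose the bias-corrected DKA (Driscoll--Kraay plus Arellano) variance estimator. Menzel (2021) shows that the sample mean can have a non-Gaussian limit. Tests with uniform size control are given by Menzel (2021), Davezies, D'Haultf\oe uille and Guyonvarch (2025), and Hounyo, Lin, Song and Wang (2026). Hounyo and Lin (2026) obtain uniform coverage with serially dependent $\gamma_t$ and spatially dependent $\alpha_i$. All of these results maintain (\ref{comp}). Yap (2025) dispenses with it, but requires independence of observations that share no cluster, together with conditions that ensure a normal limit.

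When time periods are exchangeable, (\ref{comp}) follows from a representation theorem. When they are ordered it is a real restriction. It excludes autoregressive idiosyncratic errors, unit-specific random walks, heterogeneous exposure to a stochastic trend, and breaks in cross-sectional dispersion. Chen and Vogelsang (2024, Section 7.3) ask how well (\ref{comp}) approximates panels that do not satisfy it, and leave fixed-$b$ inference with dependent idiosyncratic components as an open problem.

This paper solves that problem without substituting another model for the idiosyncratic component. We condition on the common shocks, as in Andrews (2005), and place a time series assumption only on the aggregate. The obstacle is that the cross-sectional variance is then random and may depend on the same aggregate path that determines the time series error. The two sources of error are not jointly mixed normal, as they are in the setting of Hahn, Kuersteiner and Mazzocco (2020), and the $t$-statistic need not have a limit.

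We show that a modified DKA interval is nevertheless valid. Let $w_b$ be the absolute value of the bias-corrected fixed-$b$ limit of Kiefer and Vogelsang (2005), and let $Z$ be an independent standard normal variable. With critical value $c$, the asymptotic size over the whole class of panels is exactly
\begin{equation}
\E\Big[\sup_{0\le\phi\le\pi/2}\Pr\big(|w_b\cos\phi+Z\sin\phi|>c\ \big|\ w_b\big)\Big].\label{headline}
\end{equation}
The modification vanishes under the assumptions of Chen and Vogelsang. Conversely, \emph{every} test that reduces to the DKA test with critical value $c$ in Gaussian component models has size at least (\ref{headline}). The formula therefore measures the cost of giving up (\ref{comp}), whatever method is used. We find the corresponding sharp threshold for joint hypotheses. We also show that the cost can be made arbitrarily small in component models when units do not anticipate future common shocks.

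The inner supremum in (\ref{headline}) is a two-sided form of a calculation by Proschan and Hunsberger (1995) for clinical trials whose second-stage sample size depends on first-stage results. In a panel the two stages are not observed separately, and cross-sectional noise can cancel the time series variance estimate. Maximizing over time weights is the device that removes this difficulty at no cost in the critical value.

Section 2 defines the estimator. Section 3 establishes validity for means and regressions. Section 4 gives the critical values, the lower bounds and the result for panels without anticipation. Section 5 concludes, and the Appendix contains the proofs.

\section{A Reweighted Version of the DKA Variance Estimator}

Let $y_{it}$ be a $q\times1$ vector and put $Y_i=(y_{i1},\dots,y_{iT})$ and $\bar Y=N^{-1}\sum_iY_i$. With $\iota$ a $T\times1$ vector of ones and $\omega_0=\iota/T$, the pooled mean is $\widehat\theta=\bar Y\omega_0$. Fix $b\in(0,1]$ and let $M=[bT]\ge1$ and $h(b)=1-b+b^2/3$. Let $K$ be the matrix of Bartlett weights $(1-|t-s|/M)_+$, and define
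\[
B=T^{-1}h(b)^{-1/2}(I_T-\iota\iota'/T)K^{1/2},\qquad\text{so that }\iota'B=0 .
\]
We write $\|\cdot\|$ for the Euclidean norm, and $\|x\|_*^2=\|x\omega_0\|^2+\|xB\|^2$ for a matrix $x$ with $T$ columns. For $\omega\in\mathbb R^T$, the unit cluster variance of the weighted mean $\bar Y\omega$ is
\[
\OA(\omega)=\frac1{N^2}\sum_{i=1}^N(Y_i-\bar Y)\omega\omega'(Y_i-\bar Y)' .
\]
In this notation the DKA estimator and its Wald statistic are
\[
\OD=\OA(\omega_0)+\bar YBB'\bar Y',\qquad \WD=(\widehat\theta-\theta)'\OD^{-1}(\widehat\theta-\theta).
\]

Take $q=1$ first. The bias-corrected Driscoll--Kraay standard error is $\widehat\sigma=\|\bar YB\|$. As with Euclidean likelihood (Owen, 2001), the interval $\widehat\theta\pm c\widehat\sigma$ is the range of the weighted mean $\bar Y\omega$ over a set of weights, namely
\[
\W_c=\{\omega_0+Bv:\ \|v\|\le c\}.
\]
We use the largest unit cluster variance over this same set:
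\begin{equation}
\widehat s^{\,2}=\max_{\omega\in\W_c}\OA(\omega),\qquad I_c=\Big[\widehat\theta\pm c\sqrt{\widehat\sigma^2+\widehat s^{\,2}}\Big].\label{Ic}
\end{equation}
Computing $\widehat s$ amounts to maximizing a quadratic over a ball, which takes one eigendecomposition and a scalar search.

Other ways of combining the two standard errors can be handled at the same time. Call $H$ a \emph{critical value function} if $H(x,y)=\max_{p\in\mathcal P}(p_1x+p_2y)$ for a compact set $\mathcal P\subset[0,\infty)^2$, with $H(1,0)>0$ and $H(0,1)>0$. Define
\begin{equation}
I_H=\big[\widehat\theta\pm H(\widehat\sigma,\widehat s)\big],\qquad\text{where $\widehat s$ uses the radius } c=H(1,0).\label{IH}
\end{equation}
The choice $H(x,y)=c\sqrt{x^2+y^2}$ gives $I_c$.

For general $q$ we use a correction in closed form. Let $\widehat\lambda^2$ be the largest eigenvalue of
\[
\frac1{N^2}\sum_{i=1}^NB'(Y_i-\bar Y)'\OD^{-1}(Y_i-\bar Y)B .
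\]
This matrix is built from the two-way demeaned data. Given constants $c,\kappa>0$, we reject when $\OD$ is nonsingular and
\begin{equation}
\WD>c^2(1+\kappa\widehat\lambda)^2.\label{joint}
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}
a'\OA(Bd)a\le\widehat\lambda^2\,a'\OD a\qquad\text{for all $a$ and all $\|d\|\le1$}.\label{lam}
\end{equation}
When $q=1$, it follows by the triangle inequality that
\begin{equation}
0\le\widehat s-\OA(\omega_0)^{1/2}\le c\widehat\lambda\,\OD^{1/2},\qquad \sqrt{\widehat\sigma^2+\widehat s^{\,2}}\le(1+c\widehat\lambda)\OD^{1/2}.\label{tri}
\end{equation}

\section{Fixed-$b$ Results without a Component Structure}

\subsection{The Panel Mean Case}

The distribution of the panel may change freely with $(N,T)$. Our only structural assumption is the following.

\begin{assumption}
There is a $\sigma$-field $\G$ given which $Y_1,\dots,Y_N$ are independent and have finite third moments.
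\end{assumption}

The researcher need not know $\G$. If the units are drawn from an infinite exchangeable sequence, conditional independence follows from de Finetti's theorem. We do not require the units to be identically distributed given $\G$. Any cross-sectionally dependent part of the data, such as a spatially correlated idiosyncratic shock, can therefore be included in $\G$.

Define the aggregate series $g=(g_1,\dots,g_T)$ and the deviations $e_i$ by
\[
g=\E(\bar Y|\G)-\theta\iota',\qquad e_i=Y_i-\E(Y_i|\G),\qquad \bar e=N^{-1}\textstyle\sum_ie_i .
\]
Put $\bar g=g\omega_0$, $\Gamma=gBB'g'$ and $\Omega(\omega)=\Var(\bar e\omega|\G)$. Two $\G$-measurable quantities govern the results:
\[
w^2=\sup_a\frac{(a'\bar g)^2}{a'\Gamma a},\qquad
\ell=\sup_{a,\ \omega\in\W_c}\frac{\sum_i\E(|a'e_i\omega/N|^3\,|\,\G)}{[a'\{\Gamma+\Omega(\omega_0)+\Omega(\omega)\}a]^{3/2}},
\]
with $0/0=0$. The first is the bias-corrected Wald statistic one would compute if the aggregate were observed. The second is a Lyapunov ratio for sums over units. For $Z\sim N(0,1)$ let
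\begin{equation}
\pi_H(w)=\sup_{0\le\phi\le\pi/2}\Pr\big(|w\cos\phi+Z\sin\phi|>H(\cos\phi,\sin\phi)\big),\qquad\pi_H(\infty)=1.\label{pi}
\end{equation}

\begin{theorem}
Let $q=1$ and suppose Assumption 1 holds. There is a constant $C_H$, depending only on $H$, such that for all $N$, $T$ and $\epsilon\in(0,1)$,
\[
\Pr(\theta\notin I_H\,|\,\G)\le\pi_{(1-\epsilon)H}(w)+C_H\,\ell^{2/3}/\epsilon^2\qquad\text{almost surely.}
\]
\end{theorem}

Theorem 1 makes no assumption about dependence over time. Its proof uses only $\iota'B=0$, so it also covers other positive semi-definite kernels, series estimators, and clustering on blocks of time.

To obtain critical values we need the distribution of $w$. Let $W_q$ be a $q$-dimensional standard Wiener process. Let $\widetilde W_q(r)=W_q(r)-rW_q(1)$ on $[0,1]$, extended by zero elsewhere, and define
\[
\bar P=\frac1{b\,h(b)}\int_{-b}^1\big[\widetilde W_q(r+b)-\widetilde W_q(r)\big]\big[\widetilde W_q(r+b)-\widetilde W_q(r)\big]'dr,\qquad w_b^2=W_q(1)'\bar P^{-1}W_q(1).
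\]
The matrix $\bar P$ is almost surely positive definite, is independent of $W_q(1)$, and has mean $I_q$ (Kiefer and Vogelsang, 2005). In particular, $w_b$ has a continuous distribution.

\begin{assumption}
Along the sequence of panels, (i) $\ell\overset{p}{\to}0$ for each fixed $c$, and (ii) $\limsup\Pr(w\ge x)\le\Pr(w_b\ge x)$ for each $x$.
\end{assumption}

Part (ii) says that the usual fixed-$b$ test is valid for the aggregate. It holds if $g=0$, and it holds if the normalized partial sums of $g_t$ converge weakly to $W_q$. Some such condition is unavoidable, because the panel may consist of $N$ copies of one time series.

To see the scope of part (i), let $q=1$ and $e_{it}=\sum_j\psi_{tj}\xi_{ij}$. Suppose the $\xi_{ij}$ are independent of each other and of $\G$, with mean zero, unit variance and uniformly bounded fourth moments. The square-summable coefficients $\psi_{tj}$ may be \emph{any} functions of the common shocks. Each $e_i\omega$ then has bounded conditional kurtosis and a variance that does not depend on $i$, so $\ell\le C/\sqrt N$. This covers autoregressive, fractional and integrated errors, random loadings on trending factors, and common stochastic volatility. It also covers the non-Gaussian case $\alpha_i\gamma_t+\varepsilon_{it}$ of Menzel (2021) and sequences that drift toward it. The ratio $N/T$ is unrestricted.

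We use the term \emph{regular component model} for Assumptions 1 and 2 of Chen and Vogelsang (2024). There (\ref{comp}) holds with a fixed $f$, i.i.d.\ $\alpha_i$, stationary mixing $\gamma_t$ and more than four moments. In addition, $N/T$ has a finite positive limit, and either the variance of $\E(y_{it}|\alpha_i)$ or the long run variance of $\E(y_{it}|\gamma_t)$ is nonsingular. Write
\[
A(H)=\E\,\pi_H(w_b).
\]

\begin{theorem}
(a) If $q=1$ and Assumptions 1 and 2 hold, then $\limsup\Pr(\theta\notin I_H)\le A(H)$.

(b) In a regular component model, Assumptions 1 and 2(i) hold and $\widehat\lambda\overset{p}{\to}0$. When $q=1$, $H(\widehat\sigma,\widehat s)/H(\widehat\sigma,\OA(\omega_0)^{1/2})\overset{p}{\to}1$.

(c) If $q=1$ and the units are i.i.d.\ given $\G$, the length $|I_H|$ satisfies
\[
\E|I_H|^2\le C\max_{t\le T}\E\Big[\frac1{NT}\sum_{i=1}^N\sum_{u=1}^t(y_{iu}-\theta)\Big]^2,
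\]
where $C$ depends only on $b$ and $H$.
\end{theorem}

Part (a) holds along every sequence, and hence uniformly over any class of panels on which Assumption 2 holds uniformly. Theorem 5 shows that the bound is attained. In part (c), the term with $t=T$ is the mean squared error of $\widehat\theta$. The interval thus shrinks at the unknown rate of convergence of $\widehat\theta$, provided no partial sum is of larger order than the full sum.

\subsection{The Multivariate Case}

Let $\chi^2_{q-1}$ be independent of $Z$, with $\chi^2_0=0$, and define
\begin{equation}
\pi_{c,q}(w)=\sup_{0\le\phi\le\pi/2}\Pr\big((w\cos\phi+Z\sin\phi)^2+\chi^2_{q-1}>c^2\big),\qquad A_q(c)=\E\,\pi_{c,q}(w_b),\label{Aq}
\end{equation}
again with $\pi_{c,q}(\infty)=1$. For $q=1$, $A_q(c)$ is (\ref{headline}).

\begin{theorem}
Under Assumptions 1 and 2, the test (\ref{joint}) satisfies
\[
\limsup\Pr(\text{reject})\le A_q(c)+\Pr(\chi^2_q>\kappa^2).
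\]
\end{theorem}

The second term is a Bonferroni allowance in the manner of Berger and Boos (1994). It can be made arbitrarily small without changing the limit of the test in regular component models, where $\widehat\lambda\overset p\to0$. For $q=1$ and $\kappa\ge c$ it can be dropped, by (\ref{tri}) and Theorem 2. Different linear combinations of $\widehat\theta$ are allowed to converge at different rates.

\subsection{The Linear Panel Regression Case}

Consider $y_{it}=x_{it}'\beta+u_{it}$. A hypothesis $\beta=\beta_0$ can be tested with no further assumptions by applying Theorem 3 to the scores $x_{it}(y_{it}-x_{it}'\beta_0)$. The same is true of other moment conditions.

For a single linear combination $R\beta$, let $\widehat\beta$ be the pooled least squares estimator, $\widehat u_{it}$ the residuals, and $\widehat Q=(NT)^{-1}\sum_{i,t}x_{it}x_{it}'$. Compute $\widehat\sigma$ and $\widehat s$ from the array $\widehat v_{it}=R\widehat Q^{-1}x_{it}\widehat u_{it}$. Let $V_i=(x_{i1}u_{i1},\dots,x_{iT}u_{iT})$ and $\bar V=N^{-1}\sum_iV_i$.

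\begin{assumption}
For a fixed nonsingular matrix $Q$:
(i) the array $v_{it}=RQ^{-1}x_{it}u_{it}$ satisfies Assumptions 1 and 2 with $\theta=0$;
(ii) $\max_{t}\|(NT)^{-1}\sum_i\sum_{u\le t}x_{iu}x_{iu}'-(t/T)Q\|\overset p\to0$ and $N^{-2}\sum_i(T^{-1}\sum_t\|x_{it}\|^2)^2\overset p\to0$;
(iii) $\|\bar V\|_*^2+N^{-2}\sum_i\|V_i-\bar V\|_*^2\le O_p(1)\,\tau^2$, where $\tau^2=\Gamma+\max_{\omega\in\W_c}\Omega(\omega)$ is computed for $v_{it}$.
\end{assumption}

Part (ii) combines the usual fixed-$b$ condition on regressors with a bound on the leverage of individual units. Part (iii) says that no coordinate of the score is of larger order than the combination being tested.

\begin{theorem}
Under Assumption 3, $\limsup\Pr\big(|R\widehat\beta-R\beta|>H(\widehat\sigma,\widehat s)\big)\le A(H)$.
\end{theorem}

\section{Inference}

\subsection{Critical Values}

For a level $\alpha$, let $c^*$ be the smallest $c$ with $A_q(c)\le\alpha$. It depends only on $(b,q,\alpha)$. It can be found by simulating $w_b$ and maximizing over the scalar $\phi$, and nothing is estimated from the data. Taking $\phi=0$ in (\ref{Aq}) gives a lower bound, and the Cauchy--Schwarz inequality gives an upper bound:
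\begin{equation}
\Pr(w_b^2+\chi^2_{q-1}>c^2)\le A_q(c)\le\Pr(w_b^2+\chi^2_q>c^2),\label{df}
\end{equation}
where the summands are independent. As $b\to0$, $w_b^2$ tends in distribution to $\chi^2_q$. In that limit $c^{*2}$ lies between the $\chi^2_{2q-1}$ and $\chi^2_{2q}$ critical values.

Tighter bounds hold for $q=1$. If $w<c$, the supremum over $\phi$ of the upper tail in (\ref{headline}) is $\Phi(-\sqrt{c^2-w^2})$, which is the circular error function of Proschan and Hunsberger (1995). The lower tail is at most $\Phi(-c)$. If $w>c$, the supremum is one. Hence
\begin{equation}
0\le A_1(c)-\tfrac12\Pr(w_b>c)-\tfrac12\Pr(w_b^2+Z^2>c^2)\le\Phi(-c).\label{closed}
\end{equation}
As $b\to0$ the two subtracted terms sum to $\Phi(-c)+\frac12e^{-c^2/2}$. At the 5\% level this gives $2.26<c^*<2.36$, which is 15\% to 21\% above $1.96$.

A larger critical value is not enough by itself. Let $y_{it}=\gamma_t+\sqrt N\alpha_i(\gamma_t-\bar\gamma)$ with independent standard normal components. Assumptions 1 and 2 hold with $\G$ generated by the $\gamma_t$. Here $\OA(\omega_0)=0$ and $\WD^{1/2}=w/|1+Z|$, where $Z=\sqrt N\bar\alpha$. The rejection probability of the unmodified DKA test therefore falls only at rate $1/c$. For small $b$ it is about 16\% at $c=2.36$.

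\subsection{The Critical Values Cannot Be Lowered}

In the next theorem $N=T$, the null hypothesis is $\theta=0$, and $\alpha_i$, $\gamma_t$, $\varepsilon_{it}$ are independent $N(0,I_q)$ vectors.

\begin{theorem}
(a) Take any sequence of tests, possibly randomized. Suppose that for each fixed $q\times q$ matrix $\Lambda$, in the model $y_{it}=\Lambda\alpha_i+\gamma_t+\varepsilon_{it}$,
\[
\Pr(\WD>c^2\text{ and the test does not reject})\to0 .
\]
Then there is a sequence of panels satisfying Assumptions 1 and 2, with conditionally i.i.d.\ Gaussian units, along which $\liminf\Pr(\text{reject})\ge A_q(c)$. For $q=1$ the same holds with the event $|\widehat\theta|>H(\widehat\sigma,\OA(\omega_0)^{1/2})$ and the bound $A(H)$.

(b) Let $q=1$ and take any nonrandomized, scale invariant test. Let $p_1$ be its rejection probability when $y_{it}=\gamma_t$, and $p_2$ its rejection probability when $y_{it}=\alpha_i+\varepsilon_{it}$. Along some sequence of panels satisfying Assumptions 1 and 2, it rejects with probability $1-(1-p_1)(1-p_2)+o(1)$.

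(c) Let $q=1$. There is a sequence of Gaussian panels satisfying Assumptions 1 and 2 in which the array $y_{it}-\widehat\theta$ has the same distribution as for i.i.d.\ $N(0,1)$ data, while $\widehat\theta$ is independent of this array and has variance $2/(NT)$.
\end{theorem}

By Theorem 2(b), part (a) applies to our own interval. \emph{The asymptotic size of $I_H$ over all sequences satisfying Assumptions 1 and 2 is therefore exactly $A(H)$.} Moreover, $c^*$ is a sharp threshold for every $q$. If $c>c^*$, Theorem 3 provides a level $\alpha$ test that reduces to the rule $\WD>c^2$ in regular component models. If $c<c^*$, no such test exists.

For small $b$, (\ref{closed}) shows that any test reducing to the nominal 5\% $t$-test has size at least 9.8\%. By (\ref{df}), the figure for five restrictions is at least 27\%. In the least favorable panels, the dispersion of the unit effects depends on the realized aggregate path. Their covariance structure is exactly that of a two-way random effects model.

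Part (b) does not require the test to resemble a Wald test. A level $\alpha$ test must divide its level between the two one-way designs so that $(1-p_1)(1-p_2)\ge1-\alpha$ in the limit. Every point on this frontier with $p_1,p_2>0$ is attained by $I_H$ with $H(x,y)=c_1x+c_2y$. Indeed, $\pi_H(w)$ then equals one for $w>c_1$ and $\Pr(|Z|>c_2)$ otherwise, while $p_1\to\Pr(w_b>c_1)$ and $p_2\to\Pr(|Z|>c_2)$.

Part (c) concerns the main drawback of DKA noted by Chen and Vogelsang, which is that it doubles the variance for i.i.d.\ data. Under Assumptions 1 and 2 no standard error computed from residuals can avoid this. Yap (2026) makes the related point that subtracting the double-counted term can understate the variance when means are heterogeneous.

\subsection{Results for Panels without Anticipation}

In the panels of Theorem 5(a), dispersion early in the sample depends on later shocks. We now rule this out, still without assuming stationarity or weak dependence of the deviations. Let $q=1$ and $T\to\infty$.

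\begin{assumption}
There are increasing $\sigma$-fields $\G_t\subset\G$ and constants $\nu_T>0$ such that:
(i) the covariance matrix of the first $t$ entries of $\bar e$, given $\G$, is $\G_t$-measurable;
(ii) $G_T(r)=(\nu_TT)^{-1}\sum_{t\le rT}g_t\Rightarrow W_1(r)$;
(iii) for each $\delta\in(0,1)$ and each uniformly bounded sequence of $\G_{[\delta T]}$-measurable variables $U_T$, the two components of $(U_T,\{G_T(r)-G_T(\delta)\}_{r\ge\delta})$ are independent in every weak limit.
\end{assumption}

Given (ii), part (iii) holds when $\G_t$ is the history of a strongly mixing process $\gamma_t$ and $g_t$ is a function of $\gamma_t$.

\begin{theorem}
Suppose Assumptions 1, 2 and 4 hold.

(a) For each $c>0$ and $\epsilon_0>0$ there is $\eta>0$, depending only on $(b,c,\epsilon_0)$, such that
\[
\limsup\Pr\big(\WD>c^2,\ \widehat\lambda\le\eta\big)\le\Pr(w_b>c)+\epsilon_0 .
\]

(b) If $\Pr(w_b>c)<\alpha$, there is $\kappa$, depending only on $(b,c,\alpha)$, for which the test (\ref{joint}) has $\limsup\Pr(\text{reject})\le\alpha$.
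\end{theorem}

Part (a) gives a sense in which the component structure is a good approximation, and makes it observable. Without anticipation, any material over-rejection by the DKA test with one-way fixed-$b$ critical values comes from samples in which $\widehat\lambda$ is not small.

\section{Conclusion}

\subsection{Summary}

Two-way cluster robust inference does not require a component structure. It is enough that the units are independent given the common shocks, that a Lyapunov condition holds, and that time series inference on the aggregate is possible. Maximizing the unit cluster variance over time weights gives an interval whose exact asymptotic size is (\ref{headline}). No method that reduces to the DKA test in component models can do better.

\subsection{Empirical Recommendations}

When (\ref{comp}) is in doubt, the interval $I_{c^*}$ can be used. Its only tuning parameter is the bandwidth. It is useful to report $\widehat\lambda$ as well, since by (\ref{tri}) it bounds the effect of the reweighting. Strong persistence in the aggregate can be treated as a pure time series problem. The proofs of Theorems 2(a), 3 and 4 are unchanged when $w_b$ is replaced by any continuous random variable for which Assumption 2(ii) holds.

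\subsection{Further Discussion}

For $q>1$ we have shown that every $c>c^*$ is attainable, but not $c^*$ itself. The constants in Theorem 6 are not explicit and may be impractical. The panels in Theorem 5(a) are not stationary, and we have not determined the sharp critical value when stationarity alone is added to our assumptions. The numbers reported above come from the displayed formulas. We have not studied finite sample performance by simulation.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D.W.K. (2005). Cross-section regression with common shocks. \emph{Econometrica} 73, 1551--1585.
\item Arellano, M. (1987). Computing robust standard errors for within-groups estimators. \emph{Oxford Bulletin of Economics and Statistics} 49, 431--434.
\item Berger, R.L., Boos, D.D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.
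\item Cameron, A.C., Gelbach, J.B., Miller, D.L. (2011). Robust inference with multiway clustering. \emph{Journal of Business and Economic Statistics} 29, 238--249.
\item Chen, K., Vogelsang, T.J. (2024). Fixed-$b$ asymptotics for panel models with two-way clustering. \emph{Journal of Econometrics} 244. arXiv:2309.08707.
\item Chiang, H.D., Hansen, B.E., Sasaki, Y. (2024). Standard errors for two-way clustering with serially correlated time effects. \emph{Review of Economics and Statistics}. arXiv:2201.11304.
\item Davezies, L., D'Haultf\oe uille, X., Guyonvarch, Y. (2025). Analytic inference with two-way clustering. Working paper.
\item Driscoll, J.C., Kraay, A.C. (1998). Consistent covariance matrix estimation with spatially dependent panel data. \emph{Review of Economics and Statistics} 80, 549--560.
\item Hahn, J., Kuersteiner, G., Mazzocco, M. (2020). Estimation with aggregate shocks. \emph{Review of Economic Studies} 87, 1365--1398.
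\item Hounyo, U., Lin, J. (2026). Beyond Gaussian limits: Panel inference with spatially and serially dependent common effects. arXiv:2605.00709.
\item Hounyo, U., Lin, J., Song, X., Wang, H. (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.
\item Hsu, P.L. (1938). Contribution to the theory of Student's $t$-test as applied to the problem of two samples. \emph{Statistical Research Memoirs} 2, 1--24.
\item Kiefer, N.M., Vogelsang, T.J. (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. \emph{Econometric Theory} 21, 1130--1164.
\item Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.
\item Owen, A.B. (2001). \emph{Empirical Likelihood}. Chapman and Hall.
\item Proschan, M.A., Hunsberger, S.A. (1995). Designed extension of studies based on conditional power. \emph{Biometrics} 51, 1315--1324.
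\item Vogelsang, T.J. (2012). Heteroskedasticity, autocorrelation, and spatial correlation robust inference in linear panel models with fixed-effects. \emph{Journal of Econometrics} 166, 303--319.
\item von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.
\item Yap, L. (2025). Asymptotic theory for two-way clustering. \emph{Journal of Econometrics} 249.
\item Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
\end{list}}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We begin with some algebra. For $x=(x_1,\dots,x_T)$ let $S_t=\sum_{u\le t}x_u$. Let $\widehat S_t=S_t-(t/T)S_T$ for $1\le t\le T$, and $\widehat S_t=0$ otherwise. The Bartlett weight for $(t,s)$ is $1/M$ times the number of windows $(j,j+M]$ that contain both dates. Therefore
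\begin{equation}
\|xB\|^2=\frac{1}{h(b)MT^2}\sum_{j\in\mathbb Z}\|\widehat S_{j+M}-\widehat S_j\|^2 .\label{A1}
\end{equation}
It follows that, with $C_b$ depending only on $b$,
\begin{equation}
\|x\|_*^2\le C_b\Big(\frac{\|S_T\|^2}{T^2}+\frac1{T^3}\sum_{t=1}^T\|S_t\|^2\Big)\le 2C_b\Big(\frac1T\sum_{t=1}^T\|x_t\|\Big)^2 .\label{A2}
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
\|x\omega\|^2\le(1+c^2)\|x\|_*^2\qquad\text{for }\omega\in\W_c .\label{A3}
\end{equation}

\begin{lemma}
Let $\xi_1,\dots,\xi_N$ be independent mean zero $q$-vectors and $\Sigma=\sum_i\E\xi_i\xi_i'$. Suppose that $\sum_i\E|a'\xi_i|^3\le\ell\,(a'Va)^{3/2}$ for all $a$, where $V$ is positive semi-definite. There is a constant $C$, depending only on $q$, for which the following hold.

(a) If $q=1$ and $V=1$, then $\Pr(\sum_i\xi_i>x)\le\Pr(\Sigma^{1/2}Z>x-\eta)+C\ell^{2/3}/\eta^2$ for all $x$ and all $\eta>0$.

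(b) Let $x_i=m_i+\xi_i$ for arbitrary constant vectors $m_i$, and let $\widehat\Sigma=\sum_i(x_i-\bar x)(x_i-\bar x)'$. There is a random variable $\rho\ge0$ with $\E\rho^2\le C\ell^{2/3}$ such that
\[
(a'\widehat\Sigma a)^{1/2}\ge(a'\Sigma a)^{1/2}-\rho\,(a'Va)^{1/2}\qquad\text{for all }a .
\]
\end{lemma}

\noindent\textbf{\textit{Proof of Lemma 1}}: (a) Choose a smooth $F$ with $1\{u>x\}\le F(u)\le1\{u>x-\eta\}$ and $|F'''|\le C/\eta^3$. Replacing the $\xi_i$ one at a time by normal variables with the same variances changes $\E F(\sum_i\xi_i)$ by at most $C\ell/\eta^3$. The claim follows because $\min(1,u)\le u^{2/3}$.

(b) Let $\Xi$ be the $N\times q$ matrix with rows $\xi_i'$. Let $n_1,\dots,n_k$, with $k\le q+1$, be an orthonormal basis of the subspace of $\mathbb R^N$ spanned by the vector of ones and the $q$ columns of means. Projecting out this subspace removes more than centering does, so in the positive semi-definite order
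\[
\widehat\Sigma\ge\sum_i\xi_i\xi_i'-\sum_{j\le k}(\Xi'n_j)(\Xi'n_j)'=:\Sigma+\Delta .
\]
The $\xi_i$ lie in the range of $V$, so $\Delta$ vanishes on the null space of $V$. Choose coordinates on the range in which $V$ is the identity. Then $\sum_i\E\|\xi_i\|^3\le C\ell$, and $\E\|\Xi'n_j\|^2\le\max_i\E\|\xi_i\|^2\le C\ell^{2/3}$. The inequality of von Bahr and Esseen (1965) states that $\E|\sum_iX_i|^{3/2}\le2\sum_i\E|X_i|^{3/2}$ for independent mean zero $X_i$. Applied to each entry, it gives $\E\|\sum_i\xi_i\xi_i'-\Sigma\|\le C\ell^{2/3}$. Take $\rho^2=\|\Delta\|$. \qed

\bigskip
\noindent\textbf{\textit{Proof of Theorem 1}}: All probabilities are conditional on $\G$. Let
\[
\sigma=\|gB\|,\qquad s^2=\max_{\omega\in\W_c}\Omega(\omega),\qquad \tau^2=\sigma^2+s^2,\qquad H_0=H(\sigma,s).
\]
For later use we prove the bound for the larger event
\begin{equation}
|\widehat\theta-\theta|>H(\widehat\sigma,\widehat s)-\epsilon H_0/2 .\label{A4}
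\end{equation}
If $w>(1-\epsilon)c$, the choice $\phi=0$ gives $\pi_{(1-\epsilon)H}(w)=1$, and there is nothing to prove. Otherwise
\begin{equation}
|\bar g|=w\sigma\le(1-\epsilon)c\sigma\le(1-\epsilon)H_0 .\label{A5}
\end{equation}
If $\tau=0$, then $\widehat\theta=\theta$ almost surely and (\ref{A4}) does not occur. We may therefore rescale so that $\tau=1$. Then $H_0$ is bounded below by a positive constant depending only on $H$, and $\sum_i\E|e_i\omega/N|^3\le2^{3/2}\ell$ for every $\omega\in\W_c$.

Choose $p\in\mathcal P$ with $p_1\sigma+p_2s=H_0$. It satisfies $0\le p_1\le c$ and $0\le p_2\le H(0,1)$. Put $\eta=\epsilon H_0/(2+2p_2)$. Choose a unit vector $d$ with $gBd=\sigma$. Since $\iota'B=0$,
\[
\widehat\sigma\ge\bar YBd=\sigma+\bar eBd .
\]
Apply Lemma 1(b) to $x_i=Y_i\omega/N$ at a weight $\omega$ that attains $s$. It shows that $\widehat s\ge s-\eta$, except on an event of probability at most $C\ell^{2/3}/\eta^2$. Off that event,
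\[
H(\widehat\sigma,\widehat s)\ge p_1\widehat\sigma+p_2\widehat s\ge H_0-p_2\eta+p_1\bar eBd .
\]
We have $\widehat\theta-\theta=\bar g+\bar e\omega_0$ and $H_0-p_2\eta-\epsilon H_0/2=(1-\epsilon)H_0+\eta$. Hence (\ref{A4}) implies one of the two inequalities
\[
\bar e(\omega_0-p_1Bd)>(1-\epsilon)H_0-\bar g+\eta,\qquad -\bar e(\omega_0+p_1Bd)>(1-\epsilon)H_0+\bar g+\eta .
\]
The weights $\omega_0\mp p_1Bd$ are fixed given $\G$ and belong to $\W_c$. Each left side is thus a sum of independent mean zero terms with total variance at most $s^2$. By (\ref{A5}) the thresholds $(1-\epsilon)H_0\mp\bar g$ are nonnegative, so raising the variance to $s^2$ can only increase the corresponding normal tail probabilities. By Lemma 1(a), the two inequalities have total probability at most
\[
\Pr\big(sZ>(1-\epsilon)H_0-\bar g\big)+\Pr\big(sZ>(1-\epsilon)H_0+\bar g\big)+C\ell^{2/3}/\eta^2 .
\]
The first two terms sum to $\Pr(|w\sigma+sZ|>(1-\epsilon)H(\sigma,s))$. Since $(\sigma,s)=(\cos\phi,\sin\phi)$ for some $\phi\in[0,\pi/2]$, this is at most $\pi_{(1-\epsilon)H}(w)$. \qed

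\bigskip
\noindent\textbf{\textit{Proof of Theorem 2}}: (a) Truncate the remainder in Theorem 1 at one and take expectations. By Assumption 2(i) its expectation tends to zero. The function $\pi=\pi_{(1-\epsilon)H}$ is nondecreasing, so each set $\{\pi>u\}$ is a half-line. Write $\E\pi(w)=\int_0^1\Pr(\pi(w)>u)\,du$. Assumption 2(ii), continuity of the law of $w_b$, and Fatou's lemma give $\limsup\E\pi(w)\le A((1-\epsilon)H)$.

It remains to let $\epsilon\downarrow0$. For $w>c$, $\pi_{(1-\epsilon)H}(w)=\pi_H(w)=1$. For $w<c$, the probability that defines $\pi_{(1-\epsilon)H}(w)$ is jointly continuous in $\phi\in[0,\pi/2]$ and small $\epsilon$, so its supremum over $\phi$ is continuous in $\epsilon$. Dominated convergence gives $A((1-\epsilon)H)\to A(H)$.

The same argument shows that $A_q(c)$ is continuous in $c$. For $w<c$ the supremum in (\ref{Aq}) is positive and is attained at some $\phi$, where the tail probability is strictly decreasing in $c$. Hence $A_q$ is strictly decreasing.

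(b) Let $\G$ be generated by the $\gamma_t$, so that Assumption 1 holds. Write $y_{it}-\theta=a_i+g_t+\tilde e_{it}$ with $a_i=\E(y_{it}-\theta|\alpha_i)$. We use two facts established in the proof of Theorem 1 of Chen and Vogelsang (2024). First, $\E\|\sum_{u\le t}\tilde e_{iu}\|^2\le Ct$. Second, $N\bar YBB'\bar Y'$ and $N\Gamma$ converge in distribution to $(\lim N/T)\Lambda_g\bar P\Lambda_g'$, where $\Lambda_g\Lambda_g'$ is the long run variance of $g_t$.

The first fact and (\ref{A2}) give $\E\|\tilde e_i\|_*^2=O(1/T)$. Consequently both $N\OA(\omega_0)$ and $N\Omega(\omega_0)$ converge in probability to $\E a_ia_i'$. Thus $N\OD$ and $N\{\Gamma+\Omega(\omega_0)\}$ have almost surely nonsingular limits. Centering over units removes $g_t$, and multiplication by $B$ removes $a_i$, so
\[
\widehat\lambda^2\le\|\OD^{-1}\|\,N^{-2}\sum_i\|\tilde e_i\|_*^2=O_p(1/T).
\]
The statement about $H$ now follows from (\ref{tri}). By (\ref{A2}) and (\ref{A3}), the numerator of $\ell$ is $O_p(N^{-2})\|a\|^3$ uniformly in $a$ and $\omega$. Hence $\ell=O_p(N^{-1/2})$.

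(c) We have $\widehat\sigma\le\|\bar Y-\theta\iota'\|_*$. Here $Y_i-\bar Y=e_i-\bar e$, so (\ref{A3}) gives $\widehat s^{\,2}\le(1+c^2)N^{-2}\sum_i\|e_i\|_*^2$. By conditional independence,
\[
N^{-2}\sum_i\E\|e_i\|_*^2=\E\|\bar e\|_*^2\le\E\|\bar Y-\theta\iota'\|_*^2 .
\]
Apply the first inequality in (\ref{A2}). \qed

\bigskip
\noindent\textbf{\textit{Proof of Theorem 3}}: Fix $\epsilon\in(0,c)$. We show that along any sequence of conditional distributions with $\ell\to0$,
\begin{equation}
\Pr(\text{reject}\,|\,\G)\le\pi_{c-\epsilon,q}(w)+\Pr(\chi^2_q>\kappa^2)+o(1).\label{A6}
\end{equation}
Because the sequence is arbitrary, the remainder is then bounded by a function of $\ell$ that tends to zero with $\ell$. The theorem follows as in the proof of Theorem 2(a). We may assume $w\le c$, since otherwise $\pi_{c-\epsilon,q}(w)=1$.

\emph{Step 1: notation.} The minimum norm solution of $gBv=\bar g$ has norm $w$ and lies in the row space of $gB$. We can therefore choose orthonormal vectors $d_1,\dots,d_m$, with $1\le m\le q$, whose span contains that row space and such that $\bar g=wf$ for $f=gBd_1$. Let $X_0=\bar e\omega_0$ and $X_j=\bar eBd_j$, with covariance matrices $\Sigma_0$ and $\Sigma_j$. Put $V=\Gamma+\sum_{j=0}^m\Sigma_j$, and write $|a|_j^2=a'\Sigma_ja$ and $|a|_V^2=a'Va$.

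The test rejects only if $|a'(\widehat\theta-\theta)|>c(1+\kappa\widehat\lambda)(a'\OD a)^{1/2}$ for some $a$. By (\ref{lam}), this implies $|a'(\widehat\theta-\theta)|>cD(a)$, where
\[
D(a)=\big\{\|a'\bar YB\|^2+a'\OA(\omega_0)a\big\}^{1/2}+\kappa\max_{1\le j\le m}\big\{a'\OA(Bd_j)a\big\}^{1/2}.
\]
In what follows the $o_p(1)$ and $O_p(1)$ terms do not depend on $a$.

\emph{Step 2: a lower bound for $D$.} Both $\omega_0$ and $\omega_0+cBd_j$ belong to $\W_c$. By Minkowski's inequality, the summands of each $X_j$ satisfy the condition of Lemma 1 with this $V$ and a constant multiple of $\ell$. Thus
\begin{equation}
\{a'\OA(\omega_0)a\}^{1/2}\ge|a|_0-o_p(1)|a|_V,\qquad\{a'\OA(Bd_j)a\}^{1/2}\ge|a|_j-o_p(1)|a|_V .\label{A7}
\end{equation}
Since $\E X_j'\Sigma_j^+X_j\le q$, where $\Sigma_j^+$ is the pseudo-inverse, we have $|a'X_j|\le O_p(1)|a|_j$. Projecting $a'\bar YB$ on the span of the $d_j$ gives
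\[
\|a'\bar YB\|\ge(a'\Gamma a)^{1/2}-O_p(1)\max_{j\ge1}|a|_j .
\]
Together with (\ref{A7}), this yields $|a|_V\le O_p(1)D(a)+o_p(1)|a|_V$. Hence, with probability tending to one,
\begin{equation}
|a|_V\le O_p(1)D(a)\qquad\text{for all }a.\label{A8}
\end{equation}

\emph{Step 3: normal approximation.} In coordinates where $V$ is the identity on its range, $(X_0,X_1)$ has bounded covariance and satisfies Lyapunov's condition. Its Prokhorov distance from the normal law with the same covariance therefore tends to zero. By Strassen's coupling theorem there are $N(0,I_q)$ vectors $z_0$ and $z_1$, possibly dependent, on an extended probability space such that
\[
|a'(X_j-\Sigma_j^{1/2}z_j)|\le o_p(1)|a|_V,\qquad j=0,1 .
\]
On the event $\|z_1\|\le\kappa$ we have $\|a'\bar YB\|\ge|a'(f+X_1)|\ge|a'f|-\kappa|a|_1-o_p(1)|a|_V$. On this event, (\ref{A7}) and the triangle inequality give
\begin{equation}
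\{(a'f)^2+|a|_0^2\}^{1/2}\le D(a)+o_p(1)|a|_V .\label{A9}
\end{equation}

\emph{Step 4: removing one dimension.} The $q\times(q+1)$ matrix $F=(f,\Sigma_0^{1/2})$ has a unit null vector. It can be written as $n=(\sin\phi,-u'\cos\phi)'$ with $\|u\|=1$ and $\phi\in[0,\pi/2]$. Let $x=(w,z_0')'$ and $\zeta=\|x-(n'x)n\|$. Then
\[
|a'Fx|\le\zeta\,\|F'a\|=\zeta\,\{(a'f)^2+|a|_0^2\}^{1/2},\qquad \zeta^2=(w\cos\phi+u'z_0\sin\phi)^2+\|z_0-uu'z_0\|^2 .
\]
The second identity shows that $\Pr(\zeta>c-\epsilon)\le\pi_{c-\epsilon,q}(w)$. Since $\widehat\theta-\theta=wf+X_0$, we have $|a'(\widehat\theta-\theta)|\le|a'Fx|+o_p(1)|a|_V$. By (\ref{A8}) and (\ref{A9}), on $\|z_1\|\le\kappa$ this is at most $(\zeta+o_p(1))D(a)$ for all $a$. This proves (\ref{A6}). \qed

\bigskip
\noindent\textbf{\textit{Proof of Theorem 4}}: By Assumption 3(ii) and (iii), $\widehat\beta-\beta=\widehat Q^{-1}\bar V\omega_0=O_p(1)\tau$. Also, $R(\widehat\beta-\beta)$ differs from the pooled mean of $v_{it}$ by $R(\widehat Q^{-1}-Q^{-1})\bar V\omega_0=o_p(1)\tau$. Next,
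\[
\widehat v_{it}-v_{it}=R(\widehat Q^{-1}-Q^{-1})x_{it}u_{it}-R\widehat Q^{-1}x_{it}x_{it}'(\widehat\beta-\beta).
\]
As functions of the array, $\widehat\sigma$ and $\widehat s$ are seminorms. Both are $o_p(1)\tau$ for the first term, by (\ref{A3}) and Assumption 3(iii). For the second term, $\widehat\sigma$ is $o_p(1)\tau$ by (\ref{A1}) and the first condition in Assumption 3(ii). Likewise $\widehat s$ is $o_p(1)\tau$ by (\ref{A2}), (\ref{A3}) and the second condition.

Since $H_0$ is at least a positive constant times $\tau$, failure to cover $R\beta$ implies the event (\ref{A4}) for the array $v_{it}$, except with probability $o(1)$. The proofs of Theorems 1 and 2(a) now apply. \qed

\bigskip
\noindent\textbf{\textit{Proof of Theorem 5}}: (a) Let $\gamma=(\gamma_1,\dots,\gamma_T)$, $x_T=\sqrt T\gamma\omega_0$, $P_T=T\gamma BB'\gamma'$ and $z=\sqrt N\bar\alpha$. Then $(x_T,P_T)\Rightarrow(W_q(1),\bar P)$, and $z\sim N(0,I_q)$ is independent of $\gamma$. In the component model with matrix $\Lambda$,
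\[
\WD=\Psi_\Lambda(x_T,P_T,z)+o_p(1),\qquad \Psi_\Lambda(x,P,z)=(x+\Lambda z)'(P+\Lambda\Lambda')^{-1}(x+\Lambda z).
\]
The limit distribution is continuous. By hypothesis, the probability that $\Psi_\Lambda>c^2$ and the test does not reject therefore tends to zero in this model.

Let $r_\Lambda(x,P)=\Pr(\Psi_\Lambda(x,P,z)>c^2)$ for $P$ positive definite. By Fatou's lemma it is lower semicontinuous in $(\Lambda,x,P)$. We claim that
\begin{equation}
\sup_\Lambda r_\Lambda(x,P)\ge\pi_{c,q}\big((x'P^{-1}x)^{1/2}\big).\label{A10}
\end{equation}
After a linear change of coordinates, $P=I_q$ and $x=(w,0,\dots,0)'$. For $\phi<\pi/2$, the choice $\Lambda=\mathrm{diag}(\tan\phi,L,\dots,L)$ gives
\[
\Psi_\Lambda=(w\cos\phi+z_1\sin\phi)^2+\frac{L^2}{1+L^2}\sum_{j\ge2}z_j^2 .
\]
Let $L\to\infty$, and treat $\phi=\pi/2$ as a limit. This proves (\ref{A10}).

Let $\Lambda_1,\Lambda_2,\dots$ be a dense sequence and fix $m$. Let $j^*$ be the first index that maximizes $r_{\Lambda_j}(x_T,P_T)$ over $j\le m$. It is a function of $\gamma$. Define
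\[
y_{it}=\Lambda_{j^*}\alpha_i+\gamma_t+\varepsilon_{it}.
\]
With $\G$ generated by $\gamma$, the units are conditionally i.i.d.\ Gaussian, $g=\gamma$, and $\ell\le2/\sqrt N$. So Assumptions 1 and 2 hold, even if $m$ grows with $T$. On the event $j^*=j$ the panel coincides with the component model with matrix $\Lambda_j$. Summing over these $m$ events gives
\[
\Pr(\text{reject})\ge\E\max_{j\le m}r_{\Lambda_j}(x_T,P_T)-o(1).
\]
By lower semicontinuity, the lower limit of the right side is at least $\E\max_{j\le m}r_{\Lambda_j}(W_q(1),\bar P)$. As $m\to\infty$, this increases to a limit that is at least $A_q(c)$, by (\ref{A10}). Letting $m$ grow slowly enough with $T$ completes the argument.

For $q=1$ and general $H$, repeat it with $r_\Lambda(x,P)=\Pr(|x+\Lambda z|>H(P^{1/2},|\Lambda|))$. The choice $\Lambda=P^{1/2}\tan\phi$ gives $\sup_\Lambda r_\Lambda(x,P)\ge\pi_H(|x|/P^{1/2})$.

(b) Let $J(\gamma)=1$ if the test does not reject on the panel $y_{it}=\gamma_t$, and $J(\gamma)=0$ otherwise. Consider
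\[
y_{it}=\delta\gamma_t+J(\gamma)(\alpha_i+\varepsilon_{it}).
\]
Assumptions 1 and 2 hold for every sequence $\delta=\delta_T>0$. If $J(\gamma)=0$, the test rejects by scale invariance. If $J(\gamma)=1$, then as $\delta\to0$ the conditional law of the panel converges in total variation to the nonsingular Gaussian law of $(\alpha_i+\varepsilon_{it})$. For each $T$ the rejection probability therefore tends to $p_1+(1-p_1)p_2$ as $\delta\to0$. Choose $\delta_T$ small enough.

(c) Let $\ddot\varepsilon_{it}$ be $\varepsilon_{it}$ after two-way demeaning, and set $y_{it}=T^{-1/2}\alpha_i+N^{-1/2}\gamma_t+\ddot\varepsilon_{it}$. Let $\G$ be generated by all $\gamma_t$ and $\varepsilon_{it}$. Then $g=N^{-1/2}\gamma$ and $\ell\le2/\sqrt N$. The centered unit means, the centered time means, the two-way demeaned array and the grand mean are mutually independent. The first three have the same laws as for i.i.d.\ $N(0,1)$ data. The grand mean $T^{-1/2}\bar\alpha+N^{-1/2}\bar\gamma$ has variance $2/(NT)$. \qed

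\bigskip
\noindent\textbf{\textit{Proof of Theorem 6}}: (a) We fix $\epsilon\in(0,c/3)$, then choose $\delta$, and finally choose $\eta$. Let
\[
\sigma=\|gB\|,\qquad s_0^2=\Omega(\omega_0),\qquad\tau_0^2=\sigma^2+s_0^2,\qquad L^2=\max_{\|d\|=1}\Omega(Bd).
\]

\emph{Step 1: if $L$ is small, $s_0$ is nearly determined early in the sample.} Let $n=[\delta T]$, and let $\omega_\delta$ have entries $2(n-t)_+/\{n(n-1)\}$, which sum to one. For any row vector $x$, summation by parts gives
\[
|x(\omega_\delta-\omega_0)|=\frac{2}{n(n-1)}\Big|\sum_{t<n}\widehat S_t\Big|\le Cn^{-3/2}\Big(\sum_t\widehat S_t^2\Big)^{1/2}.
\]
Each $\widehat S_t$ is a telescoping sum of $\lceil T/M\rceil$ differences at lag $M$. By (\ref{A1}), $(\sum_t\widehat S_t^2)^{1/2}\le\lceil T/M\rceil M^{1/2}T\|xB\|$. Thus $|x(\omega_\delta-\omega_0)|\le C_{b,\delta}\|xB\|$ for all $x$, which means that $\omega_\delta=\omega_0+Bv$ for some $v$ with $\|v\|\le C_{b,\delta}$. Put $s_\delta^2=\Omega(\omega_\delta)$. By Assumption 4(i), $s_\delta$ is $\G_{[\delta T]}$-measurable, and
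\begin{equation}
|s_\delta-s_0|\le C_{b,\delta}L .\label{A11}
\end{equation}

\emph{Step 2: on the event of interest, $L$ is small.} By Assumption 2(ii) and Chebyshev's inequality, there is $C_0$ depending only on $(b,\epsilon)$ such that $\limsup\Pr(|\widehat\theta-\theta|>C_0\tau_0)\le\epsilon$. If $\WD>c^2$ and $\widehat\lambda\le\eta$, then Lemma 1(b) and (\ref{lam}) give
\[
L-o_p(1)(L+\tau_0)\le\widehat\lambda\,\OD^{1/2}\le(\eta/c)\,|\widehat\theta-\theta| .
\]
Except with probability $\epsilon+o(1)$, the event of interest is therefore contained in the $\G$-measurable event $\mathcal F=\{\tau_0>0,\ L\le2C_0\eta\tau_0/c\}$.

\emph{Step 3: the conditional rejection probability on $\mathcal F$.} As in the proof of Theorem 1, on $\mathcal F$ we have $\OD^{1/2}\ge\tau_0-|\bar eBd|-o_p(1)\tau_0$, where $\bar eBd$ has conditional standard deviation at most $L$. For small $\eta$, Chebyshev's inequality and Lemma 1(a) give
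\[
\Pr(\WD>c^2|\G)\le\Pr\big(|\bar g+s_0Z|>(c-\epsilon)\tau_0\,\big|\,\G\big)+\epsilon+o_p(1)\qquad\text{on }\mathcal F .
\]
By (\ref{A11}), $|s_\delta-s_0|/\tau_0$ is as small as we wish on $\mathcal F$ once $\eta$ is small enough given $\delta$. Combining the steps,
\begin{equation}
\Pr(\WD>c^2,\widehat\lambda\le\eta)\le\Pr\Big(|\bar g+s_\delta Z|>(c-2\epsilon)\sqrt{\sigma^2+s_\delta^2}\Big)+3\epsilon+o(1).\label{A12}
\end{equation}

\emph{Step 4: the limit.} Let $U_T=\arctan(s_\delta/\nu_T)$. Every subsequence has a further subsequence along which $(U_T,G_T)\Rightarrow(U,W)$, where $W$ is a Wiener process whose increments after $\delta$ are independent of $U$. Write $\bar P(W)$ for $\bar P$ computed from $W$. By (\ref{A1}) and the continuous mapping theorem, the upper limit of the probability on the right of (\ref{A12}) is at most $\Pr(\Psi(W,U,Z)\ge c-2\epsilon)$, where
\[
\Psi(W,U,Z)=\frac{|W(1)\cos U+Z\sin U|}{\{\bar P(W)\cos^2U+\sin^2U\}^{1/2}} .
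\]
Replace the increments of $W$ on $[0,\delta]$ by those of an independent Wiener process. This gives a Wiener process $W^\circ$ that is independent of $(U,Z)$. The joint law of $(W,W^\circ,Z)$ depends only on $\delta$, and $\sup_r|W(r)-W^\circ(r)|\overset p\to0$ as $\delta\to0$. The denominator of $\Psi$ is at least $\min(\bar P,1)^{1/2}$. We can therefore choose $\delta$, depending only on $(b,\epsilon)$, so that $\sup_u|\Psi(W,u,Z)-\Psi(W^\circ,u,Z)|\le\epsilon$ with probability at least $1-\epsilon$.

We finish with a convexity argument of the kind used for the two-sample bound of Hsu (1938). Given $U$ and $\bar P(W^\circ)$, the variable $W^\circ(1)\cos U+Z\sin U$ is standard normal. Let $c'=c-3\epsilon$. The function $\psi(x)=2\Phi(-c'\sqrt x)$ is convex and $\E\bar P=1$, so $\psi(1)\le\E\psi(\bar P)$ and
\[
\Pr(\Psi(W^\circ,U,Z)\ge c')\le\E(\cos^2U)\,\E\psi(\bar P)+\E(\sin^2U)\,\psi(1)\le\E\psi(\bar P)=\Pr(w_b\ge c').
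\]
The upper limit of the left side of (\ref{A12}) is thus at most $\Pr(w_b\ge c-3\epsilon)+4\epsilon$. For small $\epsilon$ this is below $\Pr(w_b>c)+\epsilon_0$.

(b) Let $\epsilon_0=\{\alpha-\Pr(w_b>c)\}/2$ and take $\eta$ from part (a). By (\ref{df}) there is $c_1$ with $A_1(c_1)\le\epsilon_0$. Put $\kappa=(c_1/\eta+c_1^2)/c$. If $\widehat\lambda>\eta$, then $c(1+\kappa\widehat\lambda)\ge c_1(1+c_1\widehat\lambda)$, so by (\ref{tri}) a rejection implies $\theta\notin I_{c_1}$. By Theorem 2(a), the upper limit of the probability of that event is at most $\epsilon_0$. Rejections with $\widehat\lambda\le\eta$ are covered by part (a), and the two bounds sum to $\alpha$. \qed

\end{document}
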